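# Decentralized TD Learning with Local Observations and a Shared Reward: Connected Honest Agents Tolerate Any Number of Byzantine Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies decentralized policy evaluation when each agent sees only its own features, and Byzantine agents may act in the environment as well as send false messages. Suppose that rewards and features are bounded, that the honest agents observe a shared reward, and that their two-way links form a connected graph of diameter $\tau$. We give a temporal-difference (TD) algorithm in which each agent broadcasts $T$ scalars per step. For any number of Byzantine agents and on every trajectory, the long-run squared prediction error of each honest agent exceeds that of any norm-bounded linear function of *all* honest features by $O(\tau^2/T^2)$. The squared consensus error has the same order. For a fixed discount factor and without signatures, no algorithm with $T$ rounds per step improves both orders on all such networks, even with unlimited messages and one Byzantine agent. On strongly connected directed networks we obtain excess error $O(\tau/\sqrt T)$. We also treat private rewards under the additional reward and network assumptions of Wu, Shen, Chen and Ling. There one more error term appears, and its constant is optimal on complete networks.

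## 1 Introduction

In reinforcement learning, a policy is evaluated by predicting the discounted reward that will follow each situation. Temporal-difference (TD) learning makes these predictions online, and linear function approximation lets it handle large state spaces [1, 2].

In multi-agent reinforcement learning (MARL), the information needed for a prediction is spread over a network. Some agents may be Byzantine, that is, faulty or malicious in arbitrary ways. Wu, Shen, Chen and Ling [3] protected decentralized TD($\lambda$) against such agents with a trimmed mean. They proved consensus, and convergence to a neighborhood of the TD fixed point.

Their model makes two idealizations. Every agent observes the global state, so only rewards have to be pooled. The state also follows a fixed Markov chain, so Byzantine agents lie but do not change how they act. In a team of robots, each member sees only part of the scene, and a compromised member can move as it likes.

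Without these idealizations, robust aggregation loses its basis. Honest agents hold different features, so their parameters cannot be compared. An outlying message may come from the only agent that has seen something important. There is also no stationary distribution and no fixed point.

We ask whether the honest agents can still predict as well as a central learner that knows who is honest and sees all their features. With a shared reward, the answer is yes exactly when the honest agents are strongly connected, provided that the number of rounds per step may grow. Our algorithm, Pool-TD, discards no message. It needs no bound on the number of Byzantine agents and no knowledge of the topology.

### 1.1 Related works

**Byzantine-resilient MARL.** The algorithm of [3] needs a bound on the number of Byzantine neighbors, and a network that stays rooted after edge deletions. This condition goes back to Vaidya, Tseng and Liang [4]. Hairi et al. [5] show that the average of private honest rewards cannot be evaluated exactly. They exclude attacks on actions. Lee and Panagou [6] obtain exact convergence of Q-learning under attacks restricted to edges. Sun and Wang [7] allow attacks on actions, with the different goal of learning a secure team policy. In decentralized optimization, robust gossip has a breakdown point governed by algebraic connectivity [8]. A server with trusted data can withstand a Byzantine majority [9], and the shared reward plays the role of such data here.

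**Prediction on arbitrary sequences.** Schapire and Warmuth [10] analyzed a single-agent TD method without a Markov assumption. Our rule for turning TD weights into a prediction is defensive forecasting, due to Vovk, Takemura and Shafer [11]. Our benchmark, a sum of local value functions, is the linear case of value decomposition [12].

**Pooling information by exchanging predictions.** This idea comes from the agreement literature [13, 14], which contains the two closest works. Collina et al. [15] let two cooperating parties compete online with predictors on their joint features. Kearns, Roth and Ryu [16] pass least-squares predictions through an acyclic network under a fixed distribution. They bound the excess error by the inverse square root of the depth. Neither work has Byzantine participants or discounted returns. Our argument for directed networks follows theirs in spirit. The inverse-square rate needs a different argument, which we believe is new. Our lower bound uses the covering technique of Fischer, Lynch and Merritt [17].

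### 1.2 Our contributions

Rewards and features are bounded throughout. Errors are measured on the predictions made along the trajectory.

1. With a shared reward and a strongly connected honest network, Pool-TD competes with every norm-bounded linear function of the pooled honest features. The excess error vanishes as the horizon and the number $T$ of rounds per step grow. The Byzantine agents may be arbitrarily many and may control the trajectory.

2. If the two-way honest links form a connected graph of diameter $\tau$, the long-run excess error and squared consensus error are $O(\tau^2/T^2)$. For a fixed discount factor and without signatures, this order is worst-case optimal for the two requirements together.

3. With private rewards, and with the reward and network assumptions of [3] added, the only further term that persists is $D_{\mathcal G}\delta^2$. Here $D_{\mathcal G}$ is the network unsaturation of [3], and $\delta^2$ is the reward variation. On complete networks no algorithm has a smaller constant.

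## 2 Byzantine-resilient Decentralized TD with Local Observations

This section sets up the problem, states the algorithm and explains the idea behind it.

### 2.1 Preliminaries on policy evaluation

Let $\mathcal N$ be the set of honest agents, with $N=|\mathcal N|\ge2$, and let $\mathcal B$ be the set of Byzantine agents. They communicate over a fixed directed graph $\mathcal G$. Honest agent $n$ has $N_n$ honest and $B_n$ Byzantine in-neighbors, and cannot tell them apart. Put $\Delta=\max_{n\in\mathcal N}(N_n+B_n)$. Byzantine agents see the state and all messages. They may collude and send different values to different neighbors.

Each step $k=0,1,\dots$ has three stages.

1. Honest agent $n$ observes a local feature vector $\phi_n^k\in\mathbb R^{D_n}$.
2. The agents communicate for $T$ synchronous rounds, and agent $n$ outputs a prediction $\hat V_n^k$.
3. All agents act, and every honest agent observes the reward $r^k$.

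We assume nothing about how features and rewards are generated. In particular, they may depend on adaptive Byzantine actions. Private rewards are treated in Theorem 4.

For a discount factor $\gamma\in(0,1)$, define the normalized return and the value by

$$Y^k=(1-\gamma)\sum_{j\ge0}\gamma^jr^{k+j},\qquad \mathcal V^k=\mathbb E[Y^k\mid\mathcal F^k].$$

Here $\mathcal F^k$ contains everything up to the end of stage 2 of step $k$, including the hidden state. Thus $\mathcal V^k$ is the value of the honest policy against the behavior that the Byzantine agents actually adopt. In the Markov model of [3], it is $1-\gamma$ times the usual value of the current state.

The benchmark is a linear function of all honest features. For $\theta=(\theta_m)_{m\in\mathcal N}$, put

$$V_\theta^k=\sum_{m\in\mathcal N}\theta_m^\top\phi_m^k,\qquad W=\sum_{m\in\mathcal N}\|\theta_m\|.$$

In general no single agent can compute $V_\theta^k$, even if it knows $\theta$.

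### 2.2 Decentralized TD under Byzantine attacks

Agent $n$ runs one TD learner for each round $t=1,\dots,T$. At step $k$, the input $x_{n,t}^k$ of learner $t$ is the vector that lists:

- the local features $\phi_n^k$;
- the agent's own predictions $v_{n,1}^k,\dots,v_{n,t-1}^k$;
- the scalars received from each in-neighbor in rounds $1,\dots,t-1$ of this step.

Received scalars are clipped to $[-1,1]$, and missing ones are set to $0$.

Fix $n$ and $t$, and drop these indices. The learner keeps a weight $w^k=(u^k,\omega^k)$, where $\omega^k$ is a scalar. With $S(v)=(u^k)^\top x^k+\omega^kv$, it predicts

$$v^k=\begin{cases}1,&\text{if }S(1)\ge0,\\-1,&\text{if }S(1)<0\text{ and }S(-1)\le0,\\ \text{the root of }S\text{ in }(-1,1),&\text{otherwise.}\end{cases}\tag{1}$$

When $\omega^k<0$, this is the linear prediction $(u^k)^\top x^k/|\omega^k|$, clipped to $[-1,1]$. So $1/|\omega^k|$ acts as a learned step size.

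The learner appends its prediction to its input, forming $\psi^k=(x^k,v^k)$. It then performs the TD($\lambda$) update with $\lambda=1$:

$$w^{k+1}=w^k+\big((1-\gamma)r^{k-1}+\gamma v^k-v^{k-1}\big)z^{k-1},\qquad z^k=\gamma z^{k-1}+\psi^k.\tag{2}$$

We start from $z^{-1}=0$ and $w^0=w^1=0$.

The agent's output is an average over the rounds:

$$\hat V_n^k=\sum_{t=1}^Tp_tv_{n,t}^k,\qquad p_t=P_t-P_{t-1},\quad P_t=\sin^2(th),\quad h=\frac{\pi}{2T}.\tag{3}$$

> **Algorithm 1: Pool-TD, at honest agent $n$**
>
> For each step $k=0,1,\dots$:
> 1. Observe $\phi_n^k$.
> 2. For $t=1,\dots,T$: compute $v_{n,t}^k$ by (1), send it to all out-neighbors, receive one scalar from each in-neighbor, and update learner $t$ by (2).
> 3. Output $\hat V_n^k$ by (3), act, and observe $r^k$.

An agent uses $O(TD_n+T^2\Delta)$ memory and arithmetic operations per step.

### 2.3 Why does exchanging predictions work?

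Suppose that the value is proportional to $\zeta$, and that two agents see $\xi/2$ and $(\xi+\zeta)/2$, where $\xi$ and $\zeta$ are independent random signs. The first feature is uncorrelated with the return, so on its own it looks like noise. Yet once the first agent hears the second agent's prediction, it can subtract $\xi$ and recover the value.

In general, think of each learner as projecting the return onto the span of its inputs. A Byzantine message only enlarges this span, so it cannot increase the error. It can still make honest agents disagree. This matters, because each agent's residual is orthogonal only to its own features. If all honest agents had the same residual, it would be orthogonal to all their features, and the prediction would be as good as the pooled one.

Two facts control disagreement. First, honest neighbors can disagree in a round only if their errors drop around that round, and the total drop is bounded. Second, neighbors joined by a two-way link both remember their past disagreements. Each new disagreement is therefore orthogonal to all earlier ones, whatever the Byzantine agents inject. Averaging over rounds cancels most of it.

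## 3 Theoretical Analysis

We first record the property of a single learner that replaces the TD fixed-point equation. We then state the main results. Section 4 outlines the proofs, and the supplementary material gives them in full.

### 3.1 Orthogonality along the trajectory

**Assumption 1 (Normalization).** For all $k$ and all honest $n$, we have $|r^k|\le1$ and $\|\phi_n^k\|\le1$.

Fix a horizon $K$ and a nonempty window $I\subseteq\{0,\dots,K-1\}$ of consecutive steps. For sequences indexed by steps, write

$$\langle f,g\rangle=\frac1{|I|}\sum_{k\in I}f^kg^k,\qquad\|f\|_I^2=\langle f,f\rangle,\qquad\varepsilon=\frac7{|I|}\sqrt{\frac{(\Delta+1)TK}{1-\gamma}}.$$

For the full window, $\varepsilon$ decays as $K^{-1/2}$.

For honest $n$ and $m$, say that $(n,t)$ *has seen* $(m,s)$ in two cases: $m=n$ and $s\le t$, or $m$ is an in-neighbor of $n$ and $s<t$.

**Lemma 1.** *Under Assumption 1, the following hold on every trajectory and under every attack. If $(n,t)$ has seen $(m,s)$, then*

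$$|\langle Y-v_{n,t},\,v_{m,s}\rangle|\le\varepsilon.\tag{4}$$

*For every honest $n$, every round $t$ and every $\theta_n$,*

$$|\langle Y-v_{n,t},\,\theta_n^\top\phi_n\rangle|\le\varepsilon\|\theta_n\|.\tag{5}$$

### 3.2 Main results

**Assumption 2 (Network connectivity).** One of the following holds.

- **(a)** The two-way links between honest agents form a connected graph on $\mathcal N$ of diameter at most $\tau$.
- **(b)** Every honest agent reaches every other along a directed path of length at most $\tau$ through honest agents.

We take $T\ge8$ whenever Pool-TD is run. The first theorem bounds the consensus error.

**Theorem 1.** *Under Assumptions 1 and 2, on every trajectory and under every attack, all honest $n,m$ satisfy*

$$\|\hat V_n-\hat V_m\|_I\le\begin{cases}\tau\,(3/T+4\sqrt\varepsilon)&\text{in case (a)},\\ 6\tau\,(1/\sqrt T+\sqrt\varepsilon)&\text{in case (b)}.\end{cases}$$

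The second theorem compares each agent with the pooled benchmark. Define

$$E(W,\varepsilon)=7(W+1)\tau\sqrt\varepsilon+\begin{cases}5W(W+13)\,\tau^2/T^2&\text{in case (a)},\\ 6W\tau/\sqrt T&\text{in case (b)}.\end{cases}$$

**Theorem 2.** *Under Assumptions 1 and 2, on every trajectory and under every attack, every honest $n$ and every $\theta$ satisfy*

$$\langle Y-\hat V_n,\;V_\theta-\hat V_n\rangle\le E(W,\varepsilon).\tag{6}$$

*Equivalently,*

$$\|\hat V_n-Y\|_I^2+\|\hat V_n-V_\theta\|_I^2\le\|V_\theta-Y\|_I^2+2E(W,\varepsilon).$$

**Corollary 1.** *Under the same assumptions, for every deterministic window $I$ and parameter $\theta$,*

$$\mathbb E\|\hat V_n-\mathcal V\|_I^2\le\mathbb E\|V_\theta-\mathcal V\|_I^2+2E(W,\varepsilon).$$

The approximation error enters with factor one. The bounds contain no feature dimension, condition number or mixing time. The number of Byzantine agents appears only through $\Delta$ in the transient term.

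For the full window, taking $T$ of order $K^{1/9}$ gives excess error $O(K^{-2/9})$ in case (a). Taking $T$ of order $K^{1/3}$ gives $O(K^{-1/6})$ in case (b). For fixed $T$, the transient term is small on every window much longer than $\sqrt K$, and $\theta$ may differ between windows. So Byzantine agents cannot earn trust over a long period and then exploit it over another long period.

The next theorem shows that the order $\tau^2/T^2$ cannot be improved for accuracy and consensus together. It covers algorithms with private coins, unlimited messages, and knowledge of the graph and the identities. There are no signatures or pre-shared secrets.

**Theorem 3.** *Let $\tau,T\ge1$, and consider a two-way ring of $\tau+2$ agents. Fix any algorithm with $T$ rounds per step and any window $I$. There is an instance with i.i.d. states and one Byzantine agent, satisfying Assumptions 1 and 2(a), in which at least one of the following holds.*

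1. *The value equals $V_\theta$ for some $\theta$ with $W\le1$, but some honest agent has $\mathbb E\|\hat V_n-\mathcal V\|_I^2\ge(1-\gamma)^2/4$.*
2. *Two honest agents have*
$$\mathbb E\|\hat V_n-\hat V_m\|_I^2\ge\frac{(1-\gamma)^2\tau^2}{4(T+\tau)^2}.$$

For fixed $\gamma$ and $W$, and in the worst case over networks satisfying Assumption 2(a), one Byzantine agent thus has the same long-run cost, up to constants, as arbitrarily many.

We now turn to private rewards. Honest agent $n$ observes only $r_n^k\in[-1,1]$. The team reward is $r^k=\frac1N\sum_{n\in\mathcal N}r_n^k$, and it defines $Y$ and $\mathcal V$. We use the following conditions from [3].

**Assumption 3 (Private rewards).** At every step, $\frac1N\sum_{n\in\mathcal N}(r_n^k-r^k)^2\le\delta^2$. Each honest agent knows an integer $q_n$ with $B_n\le q_n<N_n/3$. After the Byzantine agents and any $q_n$ further incoming edges at each honest $n$ are deleted, some honest agent still reaches all the others.

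The degree of network unsaturation of [3] is

$$D_{\mathcal G}=\frac{N}{\min_{n\in\mathcal N}M_n}-1,\qquad M_n=N_n+B_n-2q_n+1.$$

After each step, the agents run $L\ge1$ rounds of trimmed mean on the scalar rewards. In each round, agent $n$ drops the $q_n$ largest and the $q_n$ smallest received values, and averages the rest with its own value. It uses the final value in place of $r^k$ in (2).

**Theorem 4.** *Let Assumptions 1–3 hold, and put $\varepsilon'=\varepsilon+2(1-N^{-N}/2)^{\lfloor L/N\rfloor}$.*

1. *Theorem 1 holds with $\varepsilon'$ in place of $\varepsilon$. For every honest $n$ and all deterministic $I$ and $\theta$,*
$$\mathbb E\|\hat V_n-\mathcal V\|_I^2\le\mathbb E\|V_\theta-\mathcal V\|_I^2+D_{\mathcal G}\delta^2+2E(W,\varepsilon').\tag{7}$$
2. *Let the network be complete, with $B\ge1$ Byzantine agents, $q_n=B$, $N>3B+1$ and $\delta\le\sqrt{B(N-B)}/N$. For every algorithm and window, there is an instance with $\mathcal V=V_\theta$ and $W\le1$ in which some honest agent has $\mathbb E\|\hat V_n-\mathcal V\|_I^2\ge D_{\mathcal G}\delta^2$.*

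In unnormalized units, the persistent part of (7) is the approximation error plus $D_{\mathcal G}\delta^2/(1-\gamma)^2$. Corollary 1 of [3] multiplies the approximation error by $2(1-\gamma\lambda)/(1-\gamma)$. Its Byzantine term grows with the inverse square of the smallest singular value of the TD matrix. The two guarantees differ in kind: [3] controls a learned parameter with one round per step, while (7) controls the predictions made along the trajectory and uses more rounds.

**Remark 1 (Effect of network topology).** Strong connectivity of the honest agents is necessary for vanishing excess error. Suppose that no honest path leads from $m$ to $n$. Let the rewards be i.i.d. signs, let $\phi_m^k=r^k$, and let all other features vanish. If the Byzantine agents stay silent, $\hat V_n^k$ is independent of $r^k$. Its mean squared error is then at least $(1-\gamma)^2$, although the value is exactly representable.

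In case (b), the order $\tau^2/T^2$ can be recovered with longer messages if $\tau$ and $\Delta$ are known and $T\ge8\tau$. The agents relay each prediction for $\tau$ hops, and treat each of the at most $\tau\Delta^\tau$ incoming walks as a separate in-neighbor. Case (a) then applies with diameter $1$ and $\lfloor T/\tau\rfloor$ rounds.

**Remark 2 (Selection of $\lambda$).** Wu et al. suggest a small $\lambda$ when attacks are costly. Our proofs need $\lambda=1$, because then all learners share the target $Y$. For $\lambda<1$, the target of each learner depends on its own predictions, and we make no claim.

## 4 Proof Sketch of Main Results

### 4.1 From TD updates to orthogonality

Up to a bounded boundary term, the weight $w^k$ equals $\sum_{j<k}(Y^j-v^j)\psi^j$. Rule (1) makes the next summand have a nonpositive inner product with $w^k$, whatever the return turns out to be. The sum therefore grows only as $\sqrt k$, which gives Lemma 1. The proofs of Theorems 1 and 2 use nothing else about the learners, and they never mention Byzantine messages.

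### 4.2 Construction of the averaging weights

Define the *slack* of agent $n$ by

$$Q_n=\langle Y-\hat V_n,\hat V_n\rangle.$$

The key step bounds the disagreement across a link by the slack at one endpoint.

**Lemma 2.** *Under Assumption 1, if honest agents $n$ and $m$ are joined by a two-way link, then*

$$\|\hat V_n-\hat V_m\|_I^2\le8h^2Q_n+2h^4+16\varepsilon.\tag{8}$$

To see where the weights come from, let $b_j$ be the drop in agent $n$'s error between rounds $j$ and $j+1$. By the orthogonality of disagreements, the left side of (8) is essentially at most $\sum_j(p_j^2+p_{j+1}^2)b_j$. The slack is essentially $\sum_jP_j(1-P_j)b_j$. Byzantine agents can influence the $b_j$, so we compare the two sums term by term. This asks that $(P')^2$ be proportional to $P(1-P)$, whose solution is the squared sine in (3).

Along a path, the disagreement is then about $\tau h\sqrt{Q_n}$. Hence the left side of (6) is at most about $W\tau h\sqrt{Q_n}-Q_n$. Whatever the slack is, this is $O(W^2\tau^2h^2)$.

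## 5 Conclusions

With a shared reward, strongly connected honest agents can pool their observations for policy evaluation against any number of Byzantine agents that both lie and act. With two-way links, scalar messages attain the optimal worst-case order $\tau^2/T^2$ for accuracy and consensus together. With private rewards and the assumptions of [3] added, the only further persistent term is $D_{\mathcal G}\delta^2$.

Three questions remain open. We do not know whether scalar messages attain the order $T^{-2}$ on directed networks. We do not know whether they can beat it when consensus is not required. Finally, we have not shown that our rates in $K$ are optimal.

## References

[1] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

[2] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

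[3] Z. Wu, H. Shen, T. Chen and Q. Ling. Byzantine-resilient decentralized TD learning with linear function approximation. arXiv:2009.11146, 2020.

[4] N. H. Vaidya, L. Tseng and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.

[5] Hairi, M. Fang, Z. Zhang, A. Velasquez and J. Liu. On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks. arXiv:2409.12882, 2024.

[6] H. Lee and D. Panagou. Fully Byzantine-resilient distributed multi-agent Q-learning. arXiv:2604.02791, 2026.

[7] X. Sun and Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

[8] R. Gaucher, A. Dieuleveut and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. *ICML*, 2025.

[9] C. Xie, O. Koyejo and I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.

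[10] R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.

[11] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[12] P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.

[13] J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.

[14] S. Aaronson. The complexity of agreement. *STOC*, 2005.

[15] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv preprint, 2025.

[16] M. Kearns, A. Roth and E. Ryu. Networked information aggregation via machine learning. arXiv preprint, 2025.

[17] M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

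---

# Supplementary Material

## A Consensus and Accuracy of Pool-TD

Lemmas 1 and 2 are proved in Section D.

### A.1 Auxiliary quantities

Extend the rounds by setting $v_{n,t}=0$ for $t\le0$ and $v_{n,t}=Y$ for $t>T$. Then (4) holds for all integers $s,t$, because in each new case one of its two factors is zero. Set $p_t=0$ outside $\{1,\dots,T\}$. Inside this range,

$$p_t=\sin(h)\sin((2t-1)h).\tag{9}$$

So $p$ is a unimodal probability vector with $p_t\le h\le1/5$.

Put $a_{n,t}=\langle Y,v_{n,t}\rangle$, so that $|a_{n,t}|\le1$. If $(n,t)$ has seen $(m,s)$, then (4) reads

$$|\langle v_{n,t},v_{m,s}\rangle-a_{m,s}|\le\varepsilon.\tag{10}$$

Every pair has seen itself. Expanding the square therefore gives, whenever $(n,t)$ has seen $(m,s)$,

$$\|v_{n,t}-v_{m,s}\|_I^2\le a_{n,t}-a_{m,s}+4\varepsilon.\tag{11}$$

The map $v\mapsto\langle Y-v,v\rangle=\frac14\|Y\|_I^2-\|v-Y/2\|_I^2$ is concave. By (4), it is at least $-\varepsilon$ at each $v_{n,t}$. Jensen's inequality gives

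$$-\varepsilon\le Q_n\le1/4.\tag{12}$$

We also use an identity that holds in any inner product space:

$$\Big\|x-\frac{f+g}2\Big\|^2=\frac14\|f-g\|^2+\langle f-x,\,g-x\rangle.\tag{13}$$

### A.2 Proof of Theorem 1

**Case (a).** By (8) and (12), the outputs at the two ends of a two-way honest link differ in norm by at most

$$h\sqrt{2+2h^2}+4\sqrt\varepsilon\le3/T+4\sqrt\varepsilon.$$

Sum this along a path of length at most $\tau$.

**Case (b).** Fix honest $n,m$ and a round $t$. Allowing pauses, there is a walk through honest agents that is at $n$ in round $t-\tau$, at $m$ in round $t$, and at $n$ in round $t+\tau$. Each pair (agent, round) on the walk has seen the preceding pair. By (11), the squared norms of its $2\tau$ increments sum to at most

$$\Gamma_t=a_{n,t+\tau}-a_{n,t-\tau}+8\tau\varepsilon.$$

Cauchy–Schwarz on the first $\tau$ increments gives $\|v_{m,t}-v_{n,t-\tau}\|_I^2\le\tau\Gamma_t$. The same bound holds with $m=n$. Hence $\|v_{m,t}-v_{n,t}\|_I^2\le4\tau\Gamma_t$.

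The total variation of $p$ is at most $2h$, so

$$\sum_tp_t(a_{n,t+\tau}-a_{n,t-\tau})=\sum_ta_{n,t}(p_{t-\tau}-p_{t+\tau})\le4\tau h.$$

By convexity, $\|\hat V_m-\hat V_n\|_I^2\le16\tau^2h+32\tau^2\varepsilon$. Taking square roots proves the claim. ∎

### A.3 Proof of Theorem 2

The left side of (6) is at most $2(W+1)$, so we may assume $\varepsilon\le1$. Fix $n$ and put

$$X=\max_{m\in\mathcal N}\|\hat V_m-\hat V_n\|_I.$$

Averaging (5) over rounds gives $\langle Y-\hat V_m,\theta_m^\top\phi_m\rangle\le\varepsilon\|\theta_m\|$. Replacing $\hat V_m$ by $\hat V_n$ costs at most $X\|\theta_m\|$. Summing over $m$ and subtracting $Q_n$, we obtain

$$\langle Y-\hat V_n,V_\theta-\hat V_n\rangle\le W\varepsilon+WX-Q_n.\tag{14}$$

In case (b), insert Theorem 1 and (12). The result is at most

$$6W\tau/\sqrt T+6W\tau\sqrt\varepsilon+(W+1)\varepsilon\le E(W,\varepsilon).$$

In case (a), put $Q=\max(Q_n,0)$. For every honest $m$,

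$$Q_m-Q_n=\langle\hat V_m-\hat V_n,\;Y-\hat V_m-\hat V_n\rangle\le3X.$$

Apply (8) to each link of a shortest two-way path from $n$ to an agent that attains $X$. This gives

$$X^2\le\tau^2\big(8h^2(Q+3X)+2h^4+16\varepsilon\big).$$

If $X^2\le bX+c$ with $b,c\ge0$, then $X\le b+\sqrt c$. Therefore

$$X\le\sqrt8\,\tau h\sqrt Q+26\tau^2h^2+4\tau\sqrt\varepsilon.$$

By (12), $-Q_n\le-Q+\varepsilon$. Also $\sqrt8\,W\tau h\sqrt Q-Q\le2W^2\tau^2h^2$. So the right side of (14) is at most

$$2W(W+13)\tau^2h^2+4W\tau\sqrt\varepsilon+(W+1)\varepsilon.$$

Since $2h^2\le5/T^2$, this proves (6). The equivalent form follows by expanding $\|(V_\theta-\hat V_n)-(Y-\hat V_n)\|_I^2$. ∎

### A.4 Proof of Corollary 1

Both $\hat V_n^k$ and $V_\theta^k$ are $\mathcal F^k$-measurable. So $Y$ may be replaced by $\mathcal V$ in the expectation of (6). Now expand $\mathbb E\|(V_\theta-\hat V_n)-(\mathcal V-\hat V_n)\|_I^2$, and drop the nonnegative term $\mathbb E\|V_\theta-\hat V_n\|_I^2$. ∎

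## B Proof of Theorem 3

Let the states $\xi^k$ be independent uniform signs, and let $r^k=\xi^k$. Then $\mathcal V^k=(1-\gamma)\xi^k$. Number the agents of the ring modulo $\tau+2$.

**An auxiliary system.** Take a cycle whose length is a multiple of $\tau+2$ and exceeds $4(T+\tau+2)$. Node $i$ runs the program of agent $i\bmod(\tau+2)$, with independent coins. Node $0$ observes the feature $\xi^k$, and every other node observes $0$. All nodes receive the reward.

Consider any $\tau+1$ consecutive nodes. They run the programs of $\tau+1$ distinct agents, and both of their outside neighbors are copies of the one remaining agent. On the original ring, make that agent Byzantine and give the other agents the features of the chosen nodes. The Byzantine agent sees $\xi^k$, so it can simulate the rest of the long cycle.

The honest outputs then have the same joint law with $\xi$ as the outputs of the chosen nodes. The honest agents form a path of diameter $\tau$. So every such block of nodes yields an admissible instance.

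**Comparing the blocks.** In the auxiliary system, put $c_i=\mathbb E\langle\hat V_i,\xi\rangle$. We may assume that outputs lie in $[-1,1]$, since clipping increases neither error.

Let $J=\lfloor T/\tau\rfloor+1$. Node $J\tau$ is more than $T$ hops from node $0$, and $r^k$ arrives only after the outputs of step $k$. Its output at step $k$ is therefore independent of $\xi^k$. Hence $c_{J\tau}=0$.

Suppose that $c_0\le(1-\gamma)/2$. Use the block $\{0,\dots,\tau\}$, in which the value is representable with $W=1-\gamma$. We have $\mathbb E\langle\mathcal V-\hat V_0,\xi\rangle\ge(1-\gamma)/2$. Cauchy–Schwarz gives the first alternative.

Otherwise, some $j\in\{0,\dots,J-1\}$ satisfies

$$c_{j\tau}-c_{(j+1)\tau}\ge\frac{1-\gamma}{2J}\ge\frac{(1-\gamma)\tau}{2(T+\tau)}.$$

Use the block $\{j\tau,\dots,(j+1)\tau\}$. Cauchy–Schwarz gives the second alternative for its two endpoints. ∎

## C Proof of Theorem 4

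Let $\hat r_n^k$ be agent $n$'s value after the $L$ trimming rounds. The following lemma is proved in Section D.3.

**Lemma 3.** *Under Assumption 3, all honest $n,m$ satisfy $|\hat r_n^k|\le1$ and*

$$|\hat r_n^k-r^k|\le\sqrt{D_{\mathcal G}}\,\delta,\qquad|\hat r_n^k-\hat r_m^k|\le\varepsilon'-\varepsilon.$$

**Upper bound.** Let $Y_n$ be the normalized return of the sequence $\hat r_n$. Let $\tilde Y$ be this return for one fixed honest agent. By Lemma 3,

$$|Y_n^k-\tilde Y^k|\le\varepsilon'-\varepsilon,\qquad|\tilde Y^k-Y^k|\le\sqrt{D_{\mathcal G}}\,\delta.$$

Lemma 1 holds at agent $n$ with target $Y_n$. Hence (4) and (5) hold at all honest agents with the common target $\tilde Y$ and tolerance $\varepsilon'$. Lemma 2 and Section A use only these inequalities and boundedness. So Theorems 1 and 2 hold with $\tilde Y$ and $\varepsilon'$.

Put $\tilde{\mathcal V}^k=\mathbb E[\tilde Y^k\mid\mathcal F^k]$, and write $\|f\|_*^2=\mathbb E\|f\|_I^2$. Then $\|\tilde{\mathcal V}-\mathcal V\|_*^2\le D_{\mathcal G}\delta^2$. Let $C=(V_\theta+\tilde{\mathcal V})/2$. Taking expectations in (6) and applying (13), we get

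$$\|\hat V_n-C\|_*^2\le\tfrac14\|V_\theta-\tilde{\mathcal V}\|_*^2+E(W,\varepsilon').$$

Therefore

$$\begin{aligned}\|\hat V_n-\mathcal V\|_*^2&\le2\|\hat V_n-C\|_*^2+2\|C-\mathcal V\|_*^2\\&\le\tfrac12\|V_\theta-\tilde{\mathcal V}\|_*^2+\tfrac12\|V_\theta+\tilde{\mathcal V}-2\mathcal V\|_*^2+2E(W,\varepsilon')\\&=\|V_\theta-\mathcal V\|_*^2+\|\tilde{\mathcal V}-\mathcal V\|_*^2+2E(W,\varepsilon').\end{aligned}$$

The last line is the parallelogram law. This proves (7).

**Lower bound.** This is the usual two-instance argument; compare [5]. Here $D_{\mathcal G}=B/(N-B)$. The network satisfies Assumption 3. Indeed, after the deletions, every source component has at least $N-B>N/2$ agents, so there is only one.

Take a single state, with all features equal to $1$. Split the agents into groups $S$, $U_+$ and $U_-$ of sizes $N-B$, $B$ and $B$. Give them the rewards $0$, $c$ and $-c$, where $c=\delta N/\sqrt{B(N-B)}\le1$. Let every agent run the algorithm.

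This execution is consistent with both honest sets $S\cup U_+$ and $S\cup U_-$. In both cases the reward variation is $\delta^2$. The two values are $\pm\mu$, where $\mu=Bc/N\le1$ and $\mu^2=D_{\mathcal G}\delta^2$. An agent in $S$ has the same output $\hat V$ in both instances, and

$$(\hat V-\mu)^2+(\hat V+\mu)^2\ge2\mu^2.$$

So its error is at least $\mu^2$ in one of them. ∎

## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 1

Fix a learner and drop its indices. Since $\Delta\ge1$,

$$\|\psi^k\|^2\le1+T+(T-1)\Delta\le\Psi^2,\qquad\text{where }\Psi^2=(\Delta+1)T.$$

Hence $\|z^k\|\le\Psi/(1-\gamma)$.

Put $e^k=Y^k-v^k$, so that $|e^k|\le2$, and put $U^k=\sum_{j<k}e^j\psi^j$. The return satisfies $Y^j=(1-\gamma)r^j+\gamma Y^{j+1}$. So the TD error is

$$(1-\gamma)r^j+\gamma v^{j+1}-v^j=e^j-\gamma e^{j+1}.$$

Summation by parts, with $\psi^j=z^j-\gamma z^{j-1}$, gives for $k\ge1$

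$$w^k=\sum_{j=0}^{k-2}(e^j-\gamma e^{j+1})z^j=U^k-e^{k-1}z^{k-1}.$$

Thus $\|U^k-w^k\|\le2\Psi/(1-\gamma)$ for all $k\ge0$.

In each case of (1), we have $S(v^k)(y-v^k)\le0$ for every $y\in[-1,1]$. Taking $y=Y^k$ gives $e^k(w^k)^\top\psi^k\le0$. Consequently,

$$\|U^{k+1}\|^2-\|U^k\|^2\le2e^k(U^k-w^k)^\top\psi^k+4\Psi^2\le\frac{12\Psi^2}{1-\gamma}.$$

So $\|U^k\|\le\Psi\sqrt{12K/(1-\gamma)}$ for all $k\le K$. The sum of $e^k\psi^k$ over $I$ is a difference of two such vectors. Since $2\sqrt{12}<7$,

$$\Big\|\frac1{|I|}\sum_{k\in I}e^k\psi^k\Big\|\le\varepsilon.$$

The vector $\psi^k$ contains $\phi_n^k$ and every prediction that the learner has seen. This proves (4) and (5). ∎

### D.2 Proof of Lemma 2

We use the conventions of Section A.1. Write $a_t=a_{n,t}$ and $d_t=v_{n,t}-v_{m,t}$. For $0\le j\le T$, put $b_j=a_{j+1}-a_j$. By (11),

$$b_j\ge-4\varepsilon,\qquad\text{and}\qquad\sum_{j=0}^Tb_j=\|Y\|_I^2\le1.\tag{15}$$

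**Step 1: disagreements are almost orthogonal.** We have $d_t=(Y-v_{m,t})-(Y-v_{n,t})$. For $s<t$, both $(n,t)$ and $(m,t)$ have seen both $(n,s)$ and $(m,s)$. Hence $|\langle d_t,d_s\rangle|\le4\varepsilon$, and

$$\|\hat V_n-\hat V_m\|_I^2\le\sum_{t=1}^Tp_t^2\|d_t\|_I^2+4\varepsilon.\tag{16}$$

**Step 2: each disagreement is bounded by progress.** Let $f=v_{n,t+1}$ and $g=v_{n,t-1}$. Let $x=v_{i,t}$, where $i\in\{n,m\}$. Both $(i,t)$ and $(n,t+1)$ have seen $(i,t)$ and $(n,t-1)$. Since $f-x=(Y-x)-(Y-f)$, inequality (4) gives $|\langle f-x,g-x\rangle|\le4\varepsilon$. By (13),

$$\Big\|v_{i,t}-\frac{f+g}2\Big\|_I^2\le\frac14\|f-g\|_I^2+4\varepsilon.$$

Combine the cases $i=n$ and $i=m$, and then use (11):

$$\|d_t\|_I^2\le\|f-g\|_I^2+16\varepsilon\le b_{t-1}+b_t+20\varepsilon.$$

Substitute this into (16). Since $\sum_tp_t^2\le1/5$,

$$\|\hat V_n-\hat V_m\|_I^2\le\sum_{j=0}^T(p_j^2+p_{j+1}^2)\,b_j+8\varepsilon.\tag{17}$$

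**Step 3: the slack.** Since $a_t=\sum_{j=0}^{t-1}b_j$, we have

$$\sum_tp_ta_t=\sum_{j=0}^T(1-P_j)b_j,\qquad\sum_{s,t}p_sp_t\,a_{\min(s,t)}=\sum_{j=0}^T(1-P_j)^2b_j.$$

The first sum is $\langle Y,\hat V_n\rangle$. By (10), the second is within $\varepsilon$ of $\|\hat V_n\|_I^2$. Subtracting gives

$$\sum_{j=0}^TP_j(1-P_j)\,b_j\le Q_n+\varepsilon.\tag{18}$$

**Step 4: comparing coefficients.** Use (9) and $\sin^2(2jh)=4P_j(1-P_j)$. For $0\le j\le T$,

$$\begin{aligned}p_j^2+p_{j+1}^2&\le\sin^2(h)\,\big[\sin^2(2jh-h)+\sin^2(2jh+h)\big]\\&=2\sin^2(h)\,\big[\sin^2(2jh)\cos^2(h)+\cos^2(2jh)\sin^2(h)\big]\\&\le8h^2P_j(1-P_j)+2h^4=:\kappa_j.\end{aligned}$$

For $T\ge8$, we have $\sum_j\kappa_j\le(T+1)(2h^2+2h^4)\le1$. By (15), replacing the coefficients in (17) with $\kappa_j$ therefore costs at most $4\varepsilon$. Together with (15) and (18), this gives

$$\|\hat V_n-\hat V_m\|_I^2\le\sum_{j=0}^T\kappa_jb_j+12\varepsilon\le8h^2(Q_n+\varepsilon)+2h^4+12\varepsilon.$$

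Since $8h^2\le1$, inequality (8) follows. ∎

### D.3 Proof of Lemma 3

Because $B_n\le q_n$, every retained value lies between two honest values. So the interval spanned by the honest values never grows. In particular, $|\hat r_n^k|\le1$.

**Accuracy.** Consider the first round at agent $n$. At least $j$ of the $q_n+j$ largest received values are honest. Hence the $j$th largest retained received value is at most the $j$th largest reward among the honest in-neighbors. So the new value is at most the mean reward of some set $S$ of $M_n$ honest agents, one of which is $n$. By Cauchy–Schwarz, any such set satisfies

$$\Big|\frac1{M_n}\sum_{m\in S}r_m^k-r^k\Big|^2=\Big|\sum_{m\in\mathcal N}\Big(\frac{\mathbf 1_{m\in S}}{M_n}-\frac1N\Big)(r_m^k-r^k)\Big|^2\le\Big(\frac N{M_n}-1\Big)\delta^2\le D_{\mathcal G}\delta^2.$$

The lower estimate is symmetric. Later rounds preserve both estimates.

**Agreement.** We use the propagation argument of [4]. Rescale the current honest values to span $[0,1]$, and put $c_j=N^{-j}/2$. After $j$ further rounds, let $A_j$ be the set of honest agents with value at least $c_j$. Let $A_j'$ be the set of those with value at most $1-c_j$. Then $A_0\cup A_0'=\mathcal N$.

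Each agent keeps its own value in the average, and $2\le M_n\le N$. Hence $A_j\subseteq A_{j+1}$. An agent with more than $q_n$ honest in-neighbors in $A_j$ retains a value of at least $c_j$, so it also lies in $A_{j+1}$. The same statements hold for $A_j'$.

Suppose that neither $A_j$ nor $A_j'$ equals $\mathcal N$, and that neither grows in the next round. Their complements are then disjoint and nonempty. Every agent $n$ in either complement has at most $q_n$ honest in-neighbors outside that complement. After these edges are deleted, no agent reaches both complements. This contradicts Assumption 3.

Thus $|A_j|+|A_j'|$ increases in each round until one of the two sets is $\mathcal N$, which happens within $N$ rounds. Every $N$ rounds therefore shrink the honest range by a factor of at most $1-N^{-N}/2$. The initial range is at most $2$, and the claim follows. ∎
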